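\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\stream}{\mathcal{E}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\Lfirst}{L^{\mathit{first}}}
\newcommand{\ev}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lit}{lit}

\begin{document}
\mainmatter

\title{Learning Action Models: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bolander and Gierasimczuk showed that fully observable propositional actions are identifiable in the limit from their state transitions, that the deterministic ones are finitely identifiable, and that the whole class is not. We prove this in a few lines from the definitions. One learner gives both positive results: its eventual answer is right for every action, and its first answer is right for every deterministic action. Actions are identified up to their effects on propositional states. We show that no learner can do better; in particular, the finer equivalence in the original statement has to be corrected. We also give short proofs for the three learners based on update.
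\end{abstract}

In dynamic epistemic logic (DEL) an action is given by a finite set of events, each with a precondition and a postcondition. Bolander and Gierasimczuk~\cite{BG15} asked whether an agent can recover such a description by watching the action being executed. Their main result \cite[Theorems 1--3]{BG15} says that she can do so conclusively when the action is known to be deterministic, and in general only in the limit.

Their proof passes through two characterisations of learnability. For finite identification they prove a criterion in terms of definite finite tell-tale sets, with a learner that searches an enumeration of the class. For identification in the limit they use a second kind of tell-tale set and a second criterion, whose proof is omitted. They then construct tell-tales of each kind.

This note removes both criteria, both kinds of tell-tale, and the search. An observed transition can be read as an event, so a set of observations is already an action model. The learner returns that model once it covers every state. The proof is then complete after two remarks: a finite set is exhausted in finite time, and a function has no proper total subrelation.

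One point in the statement needs care. In \cite{BG15} actions are called equivalent when they give bisimilar results on all epistemic models, but the proofs establish agreement only on propositional states. These notions differ, and under the first the two positive claims are false. We prove the theorem under the second, and show that our learner works for \emph{every} equivalence relation for which the claims are true.

Section~\ref{sec:actions} fixes the notation. Section~\ref{sec:learning} contains the theorem and its proof, followed by the discussion of equivalence. Sections~\ref{sec:update} and~\ref{sec:library}, on which the main proof does not depend, treat update learners and action libraries. Earlier work is discussed at the end.

\section{Actions and their graphs}\label{sec:actions}

Fix a finite set $P$ of atomic propositions. A \emph{state} is a subset of $P$, and $\Sigma$ is the set of states. A \emph{term} is a consistent set of literals, read as their conjunction; the empty term is $\top$. The term $\lit(s)$ consists of all literals true in the state $s$, so $s$ is the only state satisfying it. For a term $\psi$, the state $s[\psi]$ is obtained from $s$ by making the literals of $\psi$ true and leaving the other atoms unchanged. Thus $s[\lit(t)]=t$.

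An \emph{epistemic model} $\M=(W,R,V)$ has a finite set $W$ of worlds, an equivalence relation $R$ on $W$, and a valuation $V:W\to\Sigma$. A state is regarded as a model with one world.

\begin{definition}[Action models and product update]
An \emph{action model} $\A=(E,Q,\pre,\post)$ has a finite set $E$ of events, an equivalence relation $Q$ on $E$, and for each event $e$ an epistemic formula $\pre(e)$ and a term $\post(e)$. The model $\M\otimes\A$ has as worlds the pairs $(w,e)$ with $\M,w\models\pre(e)$. It relates $(w,e)$ to $(v,e')$ when $wRv$ and $eQe'$, and gives $(w,e)$ the valuation $V(w)[\post(e)]$.
\end{definition}

Taking postconditions to be consistent loses nothing: under the product update of \cite{BG15}, an inconsistent one acts as $\lit(P)$. We write an event as $\ev{\pre(e)}{\post(e)}$. The word \emph{action} will abbreviate the standing assumptions of \cite{BG15}.

\begin{definition}[Actions]
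An \emph{action} is an action model that is \emph{fully observable} ($Q$ is the identity), \emph{propositional} (no precondition contains a modality), and \emph{universally applicable} (each state satisfies some precondition). It is \emph{deterministic} if no state satisfies the preconditions of two distinct events. It has \emph{maximal preconditions} if each precondition has the form $\lit(s)$.
\end{definition}

We specify a fully observable model by listing its events.

\begin{definition}[Graphs]
The \emph{graph} of an action model $\A$ is
\[
 G(\A)=\{(s,s[\post(e)]) \mid s\in\Sigma,\ e\in E,\ s\models\pre(e)\}.
\]
We write $\A\simeq\B$ if $G(\A)=G(\B)$.
\end{definition}

In the notation of \cite{BG15}, $(s,t)\in G(\A)$ means $t\in s\otimes\A$. Call a relation on $\Sigma$ \emph{total} if every state is the first coordinate of one of its pairs. By definition, the graph of an action is total, and the graph of a deterministic action is a function from $\Sigma$ to $\Sigma$.

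\section{Learning actions by recording}\label{sec:learning}

\begin{definition}[Streams and learners]
A \emph{stream for} an action $\A$ is an infinite sequence $\stream$ of pairs of states whose set of entries is $G(\A)$. Its first $n$ entries form the sequence $\stream[n]$ and the set $S_n$. A \emph{learner} is a computable function that maps each finite sequence of pairs of states to an action model (an \emph{answer}) or to the symbol ${\uparrow}$ (no answer).
\end{definition}

Every action has a stream, since its graph is finite and nonempty.

\begin{definition}[Identification]
Let $\X$ be a class of actions and $\sim$ an equivalence relation on action models.
\begin{enumerate}
\item A learner $L$ \emph{finitely identifies} $\X$ up to $\sim$ if it answers at most once on any stream for an action, and on each stream $\stream$ for each $\A\in\X$ we have $L(\stream[n])\sim\A$ for some $n$.
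\item It \emph{identifies $\X$ in the limit} up to $\sim$ if on each stream $\stream$ for each $\A\in\X$ we have $L(\stream[n])\sim\A$ for all sufficiently large $n$.
\end{enumerate}
\end{definition}

\begin{theorem}[Bolander and Gierasimczuk]\label{thm:main}
Up to $\simeq$:
\begin{enumerate}
\item the class of deterministic actions is finitely identifiable;
\item if $P\neq\emptyset$, the class of all actions is not finitely identifiable;
\item the class of all actions is identifiable in the limit.
\end{enumerate}
\end{theorem}

\begin{proof}
For $S\subseteq\Sigma\times\Sigma$ put
\[
 \A_S=\{\ev{\lit(s)}{\lit(t)} \mid (s,t)\in S\}.
\]
The event $\ev{\lit(s)}{\lit(t)}$ applies in $s$ alone and leads to $t$, so $G(\A_S)=S$. Let $L(\stream[n])$ be $\A_{S_n}$ if $S_n$ is total, and ${\uparrow}$ otherwise. Let $\Lfirst$ give the first answer of $L$ and no other. Both are computable.

On a stream for $\A$, the sets $S_n$ increase to the finite total relation $G(\A)$, so they equal it for all large $n$. From then on $L$ answers $\A_{G(\A)}\simeq\A$, which proves~3. If $\A$ is deterministic, $G(\A)$ is a function, and its only total subset is itself. So the first answer is already $\A_{G(\A)}$, and $\Lfirst$ proves~1.

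For 2, take $p\in P$, $\A=\{\ev{\top}{p}\}$ and $\B=\{\ev{\top}{p},\ev{\top}{\neg p}\}$, so that $G(\A)\subsetneq G(\B)$. Follow a stream for $\A$ until a given learner that finitely identifies $\A$ answers, and then append a stream for $\B$. The result is a stream for $\B$ on which the learner's only answer has graph $G(\A)$, and so is wrong. \qed
\end{proof}

The hypothesis in part 2 is needed, since for $P=\emptyset$ all actions have the same graph.

\begin{example}
Let $P=\{p\}$. After observing $(\emptyset,\{p\})$, the learner $L$ is silent. After also observing $(\{p\},\emptyset)$, it answers $\{\ev{\neg p}{p},\ev{p}{\neg p}\}$. If the action is deterministic, this answer is final. Otherwise $(\{p\},\{p\})$ may still appear, and $L$ then adds the event $\ev{p}{p}$.
\end{example}

\subsection{The choice of equivalence}

Two epistemic models are \emph{bisimilar} if for each indistinguishability class of either one, the other has a class with the same set of valuations. This is the form that bisimilarity takes for a single agent \cite[Section 2]{BGO21}. In \cite{BG15}, $\A\equiv\B$ means that $\M\otimes\A$ and $\M\otimes\B$ are bisimilar for every $\M$. Taking $\M$ to be a state shows that $\A\equiv\B$ implies $\A\simeq\B$, so part 2 of Theorem~\ref{thm:main} also holds up to $\equiv$. The proof of \cite[Theorem 1]{BG15} uses the converse implication, which fails.

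\begin{example}\label{ex:look}
Compare doing nothing, $\{\ev{\top}{\top}\}$, with checking whether $p$ holds, $\{\ev{p}{\top},\ev{\neg p}{\top}\}$. Both are deterministic actions whose graph is the identity. Let $\M$ consist of two indistinguishable worlds that disagree on $p$. The first action leaves them in one class and the second separates them. The two results are not bisimilar.
\end{example}

\begin{proposition}\label{prop:best}
Let $\sim$ be any equivalence relation on action models. Part~1 (respectively, part 3) of Theorem~\ref{thm:main} holds up to $\sim$ if and only if any two deterministic actions (respectively, any two actions) with the same graph are $\sim$-related. Whenever it holds, $\Lfirst$ (respectively, $L$) is a successful learner.
\end{proposition}

\begin{proof}
Two actions with the same graph have the same streams. On such a stream, the single answer of a successful learner (respectively, any sufficiently late answer) is $\sim$-related to both, so they are $\sim$-related. Conversely, if $\A$ is in the class concerned, then so is $\A_{G(\A)}$, and it has the same graph. The condition therefore gives $\A_{G(\A)}\sim\A$, and $\A_{G(\A)}$ is the model that our learners return. \qed
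\end{proof}

Thus Theorem~\ref{thm:main} cannot be strengthened by changing the equivalence. By Example~\ref{ex:look}, parts 1 and 3 are false up to $\equiv$ for every nonempty $P$. They do hold up to $\equiv$, with the same learners, for actions with maximal preconditions. This follows from the next proposition, since $\A_{G(\A)}$ has maximal preconditions.

\begin{proposition}\label{prop:max}
For actions with maximal preconditions, $\simeq$ implies $\equiv$.
\end{proposition}

\begin{proof}
Let $\A$ be such an action. The worlds $(w,e)$ in one class of $\M\otimes\A$ share the event $e$, and $\pre(e)$ determines $V(w)$. Hence each class carries a single valuation. The valuations that occur are the states $t$ with $(V(w),t)\in G(\A)$ for some $w\in W$. So $\M$ and $G(\A)$ determine $\M\otimes\A$ up to bisimilarity. \qed
\end{proof}

\section{Learning actions by elimination}\label{sec:update}

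Theorems 4--6 of \cite{BG15} concern three particular learners, which begin with many events and delete those that the observations refute. The last of these theorems is stated there without proof. We derive all three from one lemma.

\begin{definition}[Update learners]
Let $\Hyp_3$ consist of all events $\ev{\phi}{\psi}$ in which $\phi$ and $\psi$ are terms with no literal in common. Let $\Hyp_1$ consist of those with $\phi=\top$, and $\Hyp_2$ of those with $\phi=\lit(s)$ for some $s$. For $\Hyp\subseteq\Hyp_3$ and $S\subseteq\Sigma\times\Sigma$ put
\begin{align*}
 \Hyp|S &= \{\ev{\phi}{\psi}\in\Hyp \mid s[\psi]=t \text{ for all } (s,t)\in S \text{ with } s\models\phi\},\\
 \min(\Hyp) &= \{e\in\Hyp \mid \pre(e)\not\models\pre(e') \text{ for all } e'\in\Hyp\setminus\{e\}\}.
\end{align*}
Each of the following learners answers only at the first $n$ meeting its condition.
\begin{itemize}
\item $U_1$ answers $\Hyp_1|S_n$ when this model has exactly one event.
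\item $U_2$ answers $\Hyp_2|S_n$ when its events have pairwise distinct preconditions.
\item $U_3$ answers $\min(\Hyp_3|S_n)$ when $S_n$ is total.
\end{itemize}
\end{definition}

These are the functions $L_i^{update}$ of \cite{BG15}. We take the conjunctions there to be terms, which excludes duplicate events, and read the test printed there as $\pre(e)\models s$ as $s\models\pre(e)$.

\begin{lemma}\label{lem:unique}
Let $f:\Sigma\to\Sigma$ and $\Hyp\subseteq\Hyp_3$. Then $G(\Hyp|f)\subseteq f$, and distinct events of $\Hyp|f$ have distinct preconditions.
\end{lemma}

\begin{proof}
If $\ev{\phi}{\psi}\in\Hyp|f$, then $s[\psi]=f(s)$ whenever $s\models\phi$. This is the first claim. The second follows from
\begin{equation}\label{eq:post}
 \psi=\bigcup_{s\models\phi}\bigl(\lit(f(s))\setminus\lit(s)\bigr).
\end{equation}
Indeed, a literal that the event turns from false to true belongs to $\psi$. Conversely, a literal of $\psi$ is not in $\phi$, so it is false in some state $s\models\phi$, and it is true in $s[\psi]=f(s)$. \qed
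\end{proof}

\begin{theorem}\label{thm:update}
\begin{enumerate}
\item $U_1$ finitely identifies the actions $\{\ev{\top}{\psi}\}$ up to $\equiv$.
\item $U_2$ finitely identifies the deterministic actions up to $\simeq$, and those with maximal preconditions up to $\equiv$.
\item $U_3$ finitely identifies the deterministic actions up to $\simeq$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a stream for a deterministic action $\A$ with graph $f$. Then $S_n\subseteq f$, with equality for large $n$. For each state $s$, the event
\[
 e_s=\ev{\lit(s)}{\lit(f(s))\setminus\lit(s)}
\]
belongs to $\Hyp_2\subseteq\Hyp_3$, applies in $s$ alone and leads to $f(s)$. It is never deleted.

1. The event of $\A$ is never deleted from $\Hyp_1$, and by Lemma~\ref{lem:unique} it is eventually the only one left. So $U_1$ answers, and its answer is $\A$.

2. By Lemma~\ref{lem:unique}, $U_2$ answers. Its answer contains every $e_s$ and repeats no precondition, so it is $\{e_s\mid s\in\Sigma\}$. This action has graph $f$, and Proposition~\ref{prop:max} gives the claim about $\equiv$.

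3. As in Theorem~\ref{thm:main}, $U_3$ answers when $S_n=f$. By Lemma~\ref{lem:unique} the graph of its answer is contained in $f$, so it suffices to show that this graph is total. Given $s$, choose among the events of $\Hyp_3|f$ that apply in $s$ (there is one, namely $e_s$) an event $e$ with fewest precondition literals. Suppose $e'\in\Hyp_3|f$ and $\pre(e)\models\pre(e')$. Then $\pre(e')\subseteq\pre(e)$ and $e'$ applies in $s$. The choice of $e$ gives $\pre(e')=\pre(e)$, and Lemma~\ref{lem:unique} gives $e'=e$. Hence $e\in\min(\Hyp_3|f)$. \qed
\end{proof}

\section{Learning action libraries}\label{sec:library}

A \emph{library} $l$ assigns an action to each name in a fixed finite set. A stream for $l$ lists exactly the triples $(s,a,t)$ with $(s,t)\in G(l(a))$, and libraries are compared name by name.

\begin{corollary}
Up to $\simeq$, libraries of deterministic actions are finitely identifiable, and arbitrary libraries are identifiable in the limit.
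\end{corollary}

\begin{proof}
Let $S_n^a$ be the set of pairs seen with name $a$ in the first $n$ entries. Answer $a\mapsto\A_{S_n^a}$ whenever all the $S_n^a$ are total. There are finitely many names, so eventually $S_n^a=G(l(a))$ for every $a$. If every $G(l(a))$ is a function, this already holds at the first answer, and the learner can stop there. \qed
\end{proof}

\section{Conclusions and related work}

Both positive learnability results follow from the identity $G(\A_S)=S$. The proof of Theorem~\ref{thm:main} uses no characterisation of learnability, no enumeration of candidate actions and no cited result. Its learner is explicit and stores one event for each distinct observation.

\subsubsection{Related work}
The framework, the statement of Theorem~\ref{thm:main} (apart from the equivalence), the update learners and the extension to libraries are due to Bolander and Gierasimczuk~\cite{BG15}. Their tell-tale criteria adapt those of Angluin~\cite{Ang80}, Mukouchi~\cite{Muk92}, and Lange and Zeugmann~\cite{LZ92}. Our proof of part 2 is their argument applied to their example of a fake coin; the simplification concerns parts 1 and 3. Numbering and comparisons refer to the arXiv version of \cite{BG15}. We did not have the text of the later journal article \cite{BG18} at hand. As we recall it, it also uses tell-tale sets and compares actions on propositional states, so we claim no novelty for the relation $\simeq$.

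The ingredients of the direct proof are old. Conjecturing exactly the data seen so far is Gold's method for finite languages~\cite{Gol67}. Events corresponding to single transitions already make up $\Hyp_2$ in \cite{BG15}, where they are deleted rather than collected. Bolander, Gierasimczuk and Occhipinti Liberman~\cite{BGO21} construct DEL representations from observed transitions in partially observable domains. De Jongh and Vargas-Sandoval~\cite{dJV18} show that a finite family of languages is finitely identifiable from positive data exactly when it is an antichain. Applied to graphs, this gives another route to parts 1 and 2, again through a general criterion, after which graphs must still be turned into action models. Finally, learning by elimination is related to Mitchell's version spaces~\cite{Mit82}, and the union in~\eqref{eq:post} appears as a lower bound on effects in the work of Aineto and Scala \cite[Corollary 6]{AS24}.

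\subsubsection{Further directions}
Example~\ref{ex:look} shows that transitions between propositional states do not reveal what an action tells the agent. Learning arbitrary actions up to $\equiv$ therefore needs richer observations, such as executions in epistemic models with several worlds. It would be useful to know how large these models must be for natural classes of actions.

\end{document}
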